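# Minimax multiple testing in Gaussian graphical model selection with few degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selection of a concentration graph on $N$ vertices from $n$ observations, with no assumption on the covariance matrix. With a prescribed probability, a procedure must include no false edge and every edge whose partial correlation exceeds $\rho$ in absolute value. We prove that the smallest sufficient value of $n-N$ has the order $1+\rho^{-2}(1-\rho)^{1/2}\log N$, uniformly in $N$ and $\rho$. It is attained by reweighting the Cholesky factor of the sample precision matrix. For procedures that order the edges by the optimal unbiased individual tests, the exact order is $1+\rho^{-2}(1-\rho)^{1/4}\log N$. These procedures are therefore not minimax, however their critical values are chosen.

**Keywords:** Gaussian graphical model; Family-wise error rate; Minimax procedure; Sample partial correlation; Cholesky decomposition; Wishart distribution.

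## 1 Introduction

The standard way to select a Gaussian graphical model with error control is to test each edge by its sample partial correlation and to correct for multiplicity [4, 5]. Koldanov, Koldanov and Pardalos [1] proved that each of these tests is uniformly most powerful unbiased (see also [2]). They studied the associated Bonferroni procedure for sample sizes $n$ starting from $N+1$, where $N$ is the number of variables. They also pointed out that optimality need not pass from the individual tests to the multiple testing procedure. It does pass if the loss is additive and only unbiased procedures are allowed [3].

Without unbiasedness, optimal sample sizes are known for sparse graphs [6, 7]. Without sparsity, Wasserman, Kolar and Rinaldo [8] gave lower bounds for confidence intervals, which show that $n$ must exceed $N$ for accurate inference. We know of no earlier result that identifies an optimal procedure with family-wise error control when $n$ is close to $N$.

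This paper solves that problem, up to constant factors, for all $n$ and $N$. We ask a procedure to include no false edge and all edges stronger than $\rho$. The orders in the first two rows below are exact.

| Procedures | Smallest sufficient $n-N$ | Largest $1-\rho$ for fixed $n-N$ |
|---|---|---|
| All | $1+\rho^{-2}(1-\rho)^{1/2}\log N$ | $(\log N)^{-2}$ |
| Those ordering edges by sample partial correlations | $1+\rho^{-2}(1-\rho)^{1/4}\log N$ | $(\log N)^{-4}$ |
| Bonferroni | | $O(N^{-4/(n-N)})$ |

Ordering the edges by the optimal individual tests is thus rate optimal exactly when $n-N$ is at least of order $\log N$. Below this level the ordering itself is at fault, and no data-dependent critical value repairs it.

Reweighting a Cholesky factor is an idea of James and Stein [9], who used it for covariance estimation under an entropy loss; see [10] for a recent variant. Our weights and their analysis are different. The lower bound uses the classical second moment method for mixtures [12]. Its main new step is to hide polynomially many exact zeros in a precision matrix without making that matrix easier to estimate.

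Section 2 states the problem, and Section 3 collects the required facts on Wishart matrices. The new procedure is constructed in Section 4, and its optimality is proved in Section 5. Section 6 compares it with procedures built on the optimal individual tests. Section 7 contains concluding remarks.

## 2 Basic notations and problem statement

We observe a sample of size $n$ from an $N$-variate Gaussian distribution with mean $\mu$ and positive definite covariance matrix $\Lambda$, where $N\ge2$. Let $K=\Lambda^{-1}$, and let $W$ be the matrix of centred sums of squares and products. For a positive definite matrix $P$ put
$$
c_{ij}(P)=-P_{ij}/\sqrt{P_{ii}P_{jj}}.
$$
The partial correlations are $\rho^{ij}=c_{ij}(K)$. For $n>N$ the sample partial correlations are $r^{ij}=c_{ij}(W^{-1})$, and we write
$$
\nu=n-N,\qquad L=\log N,\qquad \lambda=L/\nu,\qquad M=N(N-1)/2 .
$$
Fix $\alpha\in(0,1/2)$. Positive constants $c,C$, and the constants implicit in $\asymp$, depend only on $\alpha$.

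Let $G_\rho=\{(i,j):i<j,\ |\rho^{ij}|>\rho\}$, so that $G_0$ is the concentration graph. A procedure $\delta$ is a possibly randomized map from samples to sets of edges.

**Definition.** A procedure $\delta$ *resolves* $\rho\in(0,1)$ if
$$
P_{\mu,\Lambda}(G_\rho\subseteq\delta\subseteq G_0)\ge1-\alpha\quad\text{for all }\mu,\Lambda. \tag{1}
$$

Such a procedure controls the family-wise error rate (FWER) at level $\alpha$. With probability at least $1-\alpha$, it also recovers exactly any graph whose edges are all stronger than $\rho$.

Call $\delta$ *ordered* if $(i,j)\in\delta$ and $|r^{kl}|>|r^{ij}|$ imply $(k,l)\in\delta$. The $p$-value of every optimal individual test is the same decreasing function of $|r^{ij}|$. Hence the Bonferroni, Šidák, Holm, Hochberg, max-T and Benjamini–Hochberg procedures are ordered. So are both procedures of [1], and the procedure of [3] with the same losses for all edges.

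Let $\rho_*$ be the infimum of the values resolved by some procedure, and let $\rho_{\rm ord}$ be the corresponding infimum over ordered procedures. The problem is to find these two quantities.

Let $z(x)=\operatorname{artanh}x$ be the Fisher transform. Suppose that estimators $\hat\rho^{ij}$ satisfy
$$
P_{\mu,\Lambda}\Big(\max_{i<j}|z(\hat\rho^{ij})-z(\rho^{ij})|\le\zeta\Big)\ge1-\alpha\quad\text{for all }\mu,\Lambda. \tag{2}
$$
Then selecting the edges with $|z(\hat\rho^{ij})|>\zeta$ resolves $\rho=\tanh2\zeta$, for which
$$
\frac{\rho}{1-\rho}=\frac{e^{4\zeta}-1}{2}. \tag{3}
$$

## 3 Wishart matrices and the Fisher transform

Denote by $\mathcal W(k,\nu)$ the $k\times k$ Wishart distribution with identity scale and $\nu+k-1$ degrees of freedom. Matrix norms are operator norms. We use the following known facts about $Z\sim\mathcal W(k,\nu)$; for (a)–(c) see [13].

**(a)** If $O$ is a fixed $k\times j$ matrix with orthonormal columns, then $(O^TZ^{-1}O)^{-1}\sim\mathcal W(j,\nu)$. In particular, for an independent standard Gaussian vector $g$, the variable $g^TZ^{-1}g$ is distributed as $\chi^2_k/\chi^2_\nu$.

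**(b)** One has $Z=TT^T$, where the Bartlett factor $T$ is upper triangular with independent entries, $T_{ii}\sim\chi_{\nu+i-1}$, and the entries above the diagonal are standard Gaussian. Hence the leading $j\times j$ block of $T$ is a Bartlett factor for $\mathcal W(j,\nu)$. The trailing block starting at index $i$ is one for $\mathcal W(k-i+1,\nu+i-1)$.

**(c)** If $k=2$, then $P(4\det Z/(\operatorname{tr}Z)^2\le x)=x^{\nu/2}$ for $0\le x\le1$.

**(d)** Let $s_{\min},s_{\max}$ be the extreme singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$. Then $Es_{\max}^2\le(\sqrt m+\sqrt k)^2+1$. For $x>0$, each of the events $s_{\max}>\sqrt m+\sqrt k+x$ and $s_{\min}<\sqrt m-\sqrt k-x$ has probability at most $e^{-x^2/2}$ [14].

**(e)** For $x>0$,
$$
P\big(\|Z^{-1}\|>e^2x(\nu+k-1)/\nu^2\big)\le x^{-\nu/2}.
$$
For $k\ge2$ see [15] and [16, Proposition A.3]. For $k=1$ this follows from the Chernoff bound $P(\chi^2_\nu\le y)\le(ey/\nu)^{\nu/2}$.

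For positive definite $A,B$, let $\kappa(A,B)$ be the ratio of the largest to the smallest eigenvalue of $A^{-1}B$. The next lemma is a form of Wielandt's inequality (cf. [17]).

**Lemma 1.** For positive definite $2\times2$ matrices,
$$
|z(c_{12}(A))-z(c_{12}(B))|\le\tfrac12\log\kappa(A,B).
$$

**Proof.** Put $\bar x=(x_1,-x_2)$. Scaling the diagonal of $A$ to one shows that
$$
\max_{x\ne0}\frac{x^TAx}{\bar x^TA\bar x}=\exp\big(2|z(c_{12}(A))|\big).
$$
Replacing $A$ by $B$ changes each ratio by a factor of at most $\kappa(A,B)$. This proves the claim unless the two correlations have opposite signs.

In that case the path $A_s=A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}$, $0\le s\le1$, contains a diagonal matrix. Apply the first case on both sides of it, using $\kappa(A,A_s)\kappa(A_s,B)=\kappa(A,B)$. ∎

Write $K=V^TV$, where $V$ is upper triangular with positive diagonal and has columns $v_1,\dots,v_N$. Then
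$$
W^{-1}=V^TZ^{-1}V,\qquad Z=VWV^T\sim\mathcal W(N,\nu). \tag{4}
$$
Apply (a) to the plane spanned by $v_i,v_j$. Together with (c) and Lemma 1 this gives
$$
P\big(|z(r^{ij})-z(\rho^{ij})|>x\big)\le(\cosh x)^{-\nu}. \tag{5}
$$
So the sample partial correlations satisfy (2) with $\cosh\zeta=(M/\alpha)^{1/\nu}$. By (3),
$$
\frac{\rho_*}{1-\rho_*}\le\frac{\rho_{\rm ord}}{1-\rho_{\rm ord}}\le C\lambda^{1/2}\qquad\text{if }\lambda\le1. \tag{6}
$$

## 4 Weighted partial correlation tests

Write $W^{-1}=F^TF$, where $F$ is upper triangular with positive diagonal. Row $k$ of $F$ describes the regression of variable $k$ on the later variables, which has $\nu+k-1$ residual degrees of freedom. We reduce the influence of the rows with the fewest degrees of freedom. Put
$$
d=\min\{N,\lceil64\log(3N/\alpha)\rceil\},\qquad w_k=(\nu+\min\{k-1,d\})^{3/2},
$$
and define the *weighted partial correlations*
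$$
r_w^{ij}=c_{ij}\big(F^T\operatorname{diag}(w_1,\dots,w_N)F\big).
$$
The procedure $\delta_w$ selects the edges with $|z(r_w^{ij})|>\zeta_w$, where
$$
e^{2\zeta_w}=2\cdot10^6\,\alpha^{-1}(6/\alpha)^{2/\nu}(1+d/\nu). \tag{7}
$$

**Theorem 1.** For all $n>N\ge2$, the estimators $r_w^{ij}$ satisfy (2) with $\zeta=\zeta_w$. Consequently $\delta_w$ controls the FWER at level $\alpha$ and resolves a value $\rho$ with $\rho/(1-\rho)\le C(1+\lambda)^2$.

**Proof.** Let $Z=TT^T$ in (4). Uniqueness of the Cholesky decomposition gives $F=T^{-1}V$. The weighted matrix is therefore the Gram matrix of the vectors $\Omega v_i$, where
$$
\Omega=\operatorname{diag}(\sqrt{w_k})\,T^{-1}.
$$
By Lemma 1 it suffices to bound the variation of $|\Omega v|^2/|v|^2$ on each of the $M$ fixed planes $\operatorname{span}(v_i,v_j)$.

*Step 1: the first $d$ coordinates.* Let $T_1,\Omega_1$ be the leading $d\times d$ blocks of $T,\Omega$. Put $\nu_l=2^l\nu$, and split $\{1,\dots,d\}$ into the nonempty sets among
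$$
B_l=\{k\le d:\nu_l\le\nu+k-1<2\nu_l\},\qquad l\ge0.
$$
The squared norm of a matrix is at most the sum of the squared norms of its column blocks, and likewise for row blocks.

The columns of $T_1$ indexed by $B_l$ lie in a leading block whose dimension and number of degrees of freedom are below $2\nu_l$. By (b) and (d), the expected squared norm of this block is at most $9\nu_l$. Hence
$$
E\|\Omega_1^{-1}\|^2\le\sum_l9\nu_l\cdot\nu_l^{-3/2}\le31\nu^{-1/2}.
$$

The rows of $T_1^{-1}$ indexed by $B_l$ are, apart from zeros, rows of the inverse of the trailing block of $T_1$ that starts at $\min B_l$. Take $x=(6/\alpha)^{2/\nu}$. By (b) and (e), the squared norm of that inverse is at most $e^2x(\nu+d)/\nu_l^2$, except with probability $(\alpha/6)^{2^l}$. These probabilities sum to at most $\alpha/3$. Outside the exceptional events,
$$
\|\Omega_1\|^2\le\sum_l(2\nu_l)^{3/2}\,\frac{e^2x(\nu+d)}{\nu_l^2}\le72x(\nu+d)\nu^{-1/2}.
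$$
Using Markov's inequality for $\|\Omega_1^{-1}\|^2$, we obtain with probability at least $1-2\alpha/3$
$$
a|u|^2\le|\Omega_1u|^2\le b|u|^2\quad(u\in\mathbb R^d),\qquad
a=\frac{\alpha\sqrt\nu}{93},\quad b=\frac{72x(\nu+d)}{\sqrt\nu}. \tag{8}
$$
This step is valid for any $d\le N$. If $d=N$, it completes the proof.

*Step 2: the remaining coordinates.* Let $d<N$, so that $d\ge64$. Write
$$
T=\begin{pmatrix}T_1&B\\0&T_2\end{pmatrix},\qquad v=\begin{pmatrix}v'\\v''\end{pmatrix},\qquad u=v'-BT_2^{-1}v''.
$$
Then
$$
|\Omega v|^2=|\Omega_1u|^2+(\nu+d)^{3/2}|T_2^{-1}v''|^2. \tag{9}
$$
When $v$ runs over a fixed plane, $v''$ runs over a fixed subspace of dimension at most two. Also $T_2T_2^T\sim\mathcal W(N-d,\nu+d)$, and $B$ is a standard Gaussian matrix independent of $T_2$. Apply (a), and then (d) with deviation $\sqrt d/4$. Except with probability $3e^{-d/32}$, all $v$ in the plane satisfy
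$$
\tfrac23|v''|\le\sqrt{\nu+d}\,|T_2^{-1}v''|\le2|v''|,\qquad
|BT_2^{-1}v''|\le\tfrac32\sqrt d\,|T_2^{-1}v''|\le3|v''|.
$$
Since $3Me^{-d/32}\le\alpha/3$, these bounds hold on all $M$ planes with probability at least $1-\alpha/3$.

They imply that $|u|^2+|v''|^2$ lies between $|v|^2/16$ and $16|v|^2$. They also place the last term of (9) between $a|v''|^2$ and $b|v''|^2$. Together with (8), this gives
$$
a/16\le|\Omega v|^2/|v|^2\le16b
$$
on every plane. Finally, $256\,b/a\le e^{2\zeta_w}$. ∎

The exponent $3/2$ makes both dyadic sums in Step 1 converge. Any exponent strictly between 1 and 2 gives the same order.

The proof also applies to $w_k\equiv1$, that is, to the sample partial correlations. In that case (d) and (e), applied to the whole of $T_1$, give (8) with $a=c/(\nu+d)$ and $b=C(\nu+d)/\nu^2$. Step 2 is the same, without the weight in (9). Thus (2) holds with $e^{2\zeta}=C(1+\lambda)^2$, and
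$$
\frac{\rho_{\rm ord}}{1-\rho_{\rm ord}}\le C(1+\lambda)^4. \tag{10}
$$

## 5 Optimality of the weighted procedure

The following theorem is the main result.

**Theorem 2.** If $n\le N$, no procedure resolves any $\rho<1$. For all $n>N\ge2$,
$$
\frac{\rho_*}{1-\rho_*}\asymp\left(\frac{\log N}{n-N}\right)^{1/2}+\left(\frac{\log N}{n-N}\right)^{2}. \tag{11}
$$
Hence the smallest $n$ for which $\rho$ can be resolved satisfies
$$
n-N\asymp1+\rho^{-2}(1-\rho)^{1/2}\log N .
$$

**Proof.** The last statement is obtained by inverting (11). The upper bound in (11) follows from (6) for $\lambda\le1$ and from Theorem 1 for $\lambda>1$.

For the lower bound, let $\delta$ resolve $\rho$. We write TV for total variation distance and use the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. The number $N_0=N_0(\alpha)$ is taken sufficiently large.

### Case 1: $N\ge N_0$ and $1\le\nu\le N^{0.1}$

All $o(1)$ terms are uniform in $\nu$. We construct two parameters that explain the same data, such that a non-edge of the first is a strong edge of the second.

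*The model.* In this proof put
$$
d=\lfloor L/50\rfloor,\quad p=N-d-1,\quad q=n-p=\nu+d+1,\quad t=N^{0.1},\quad R=N^{0.6}.
$$
Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. Split $\{1,\dots,p\}$ into $h=3|\mathcal U|\le N^{0.04}$ groups, each of size at least $N^{0.95}$. Label the groups by $(u,b)\in\mathcal U\times\{-1,0,1\}$, and let $(u_j,b_j)$ be the label of the group containing $j$.

Let $U\in\mathbb R^p$, $\xi\in\mathbb R^d$ and $\varepsilon\in\mathbb R$ be independent and standard Gaussian. For parameters $\beta\in\mathbb R^p$ and $\gamma\in\mathbb R^d$, the observed vector is $(U,\eta,Y)$, where
$$
\eta=\xi+t\sum_ju_jU_j,\qquad Y=\beta^TU+\gamma^T\xi+\varepsilon.
$$
Put $\theta_j=\beta_j/t-\gamma^Tu_j$. The quadratic form of the precision matrix is
$$
|U|^2+\Big|\eta-t\sum_ju_jU_j\Big|^2+\Big(Y-\gamma^T\eta-t\sum_j\theta_jU_j\Big)^2.
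$$
Therefore, for $i,j\le p$,
$$
K_{YY}=1,\qquad K_{Yj}=-t\theta_j,\qquad K_{ij}=\mathbf 1_{i=j}+t^2(u_i^Tu_j+\theta_i\theta_j). \tag{12}
$$

*The prior.* Take $\gamma\sim\mathcal N(0,L^2I_d)$. Independently choose one uniformly distributed index $j(u,b)$ in each group, and let $J$ be the set of chosen indices. Put $m_j=t(\gamma^Tu_j+b_j)$. For $j\in J$ set $\beta_j=m_j$, so that $\theta_j=b_j$. The other $\beta_j$ are independent $\mathcal N(0,R^2)$.

By (12), for every $u\in\mathcal U$ the two pairs
$$
\{Y,\,j(u,0)\},\qquad\{j(u,1),\,j(u,-1)\} \tag{13}
$$
are non-edges.

*The data.* Let $\mathbf U,\Xi,y,\boldsymbol\varepsilon$ collect the $n$ values of $U,\xi,Y,\varepsilon$. Put $A=(\mathbf U^T\mathbf U)^{-1}$. Let the columns of the $n\times q$ matrix $O=O(\mathbf U)$ be an orthonormal basis of the orthogonal complement of the columns of $\mathbf U$. The sample is a fixed function of $D=(\mathbf U,\Xi,y^\circ,\hat\beta)$, where
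$$
y^\circ=O^Ty=O^T\Xi\gamma+O^T\boldsymbol\varepsilon,\qquad
\hat\beta=A\mathbf U^Ty=\beta+f+\omega,
$$
with $f=A\mathbf U^T\Xi\gamma$ and $\omega=A\mathbf U^T\boldsymbol\varepsilon$. Given $(\gamma,\mathbf U,\Xi,y^\circ)$, the vector $\omega$ is $\mathcal N(0,A)$ and is independent of $(J,\beta)$.

By (a), $1/A_{jj}\sim\chi^2_{q+1}$, and $P(\chi^2_{q+1}\le1)\le(e/(q+1))^{(q+1)/2}=o(1/N)$. So the event
$$
\mathcal E=\{\max_jA_{jj}\le1,\ |\gamma|\le L^2\}
$$
has probability $1-o(1)$. On $\mathcal E$ one has $\|A\|\le\operatorname{tr}A\le N\le R^2/2$ and $|m_j|\le R$.

Given $(\gamma,\mathbf U)$, the error $\hat\beta-\beta$ is $\mathcal N(0,(1+|\gamma|^2)A)$. Hence, with probability $1-o(1)$,
$$
|\gamma|\le L^2,\qquad\max_j|\hat\beta_j-\beta_j|\le L^3. \tag{14}
$$

The next lemma shows that $\hat\beta$ reveals almost nothing about $\gamma$, although $h$ coordinates of $\beta$ are exact functions of $\gamma$.

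**Lemma 2.** Replacing $\hat\beta$ by an independent $\mathcal N(0,R^2I_p)$ vector changes the joint law of $(\gamma,D)$ by $o(1)$ in total variation.

**Proof of the Lemma.** Condition on $(\gamma,\mathbf U,\Xi,y^\circ)$ and work on $\mathcal E$. Put $Q_0=\mathcal N(0,R^2I_p)$. Let $Q_J$ be the product of $\mathcal N(m_J,A_{JJ})$ on the coordinates in $J$ and of $\mathcal N(0,R^2I)$ on the others. Let $Q$ be the average of $Q_J$ over $J$.

A shift by a vector $x$ changes $\mathcal N(0,R^2I)$ by at most $|x|/R$ in total variation. Conditioning on $J$ and $\omega$, we see that the law of $\beta+\omega$ is within $E|\omega|/R\le\sqrt N/R$ of $Q$. So the conditional law of $\hat\beta$ is within
$$
\sqrt N/R+\mathrm{TV}(Q,Q_0)+|f|/R
$$
of $Q_0$. On $\mathcal E$ we have $E(|f|^2\mid\gamma,\mathbf U)=|\gamma|^2\operatorname{tr}A\le L^4N$. The first and third terms therefore have expectation $o(1)$.

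For the second term, let $J'$ be an independent copy of $J$, and put $S=J\cap J'$. Let $\ell_S$ be the density of $\mathcal N(m_S,A_{SS})$ with respect to $\mathcal N(0,R^2I)$. Under $Q_0$, given the coordinates in $S$, the ratios $dQ_J/dQ_0$ and $dQ_{J'}/dQ_0$ are independent, and each has mean $\ell_S$. Hence
$$
1+\chi^2(Q,Q_0)=E_S\int\ell_S^2\,dQ_0\le E_S\sup\ell_S .
$$
On $\mathcal E$,
$$
-\tfrac12(x-m_S)^TA_{SS}^{-1}(x-m_S)+\frac{|x|^2}{2R^2}
\le-\frac{|x-m_S|^2}{R^2}+\frac{|x-m_S|^2+|m_S|^2}{R^2}\le|S|.
$$
Thus $\sup\ell_S\le(eR)^{|S|}(\det A_{SS})^{-1/2}$.

Now average over $\mathbf U$. By (a), $(A_{SS})^{-1}\sim\mathcal W(|S|,q+1)$, so (b) gives $E(\det A_{SS})^{-1/2}\le(q+h)^{|S|/2}$. The groups contribute to $S$ independently, each with probability at most $N^{-0.95}$. Therefore
$$
E\big[(1+\chi^2(Q,Q_0))\mathbf 1_{\mathcal E}\big]\le\big(1+eR\sqrt{q+h}\,N^{-0.95}\big)^h\le\exp(CN^{-0.26}).
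$$
Since $P(\mathcal E)\to1$, we get $E[\chi^2(Q,Q_0)\mathbf 1_{\mathcal E}]\to0$. This proves the lemma.

*Two parameters for the same data.* Generate $(\gamma,D)$ from the modified law of Lemma 2. Draw $\tilde\gamma$ from the conditional law of $\gamma$ given $D$ under that law, independently of $\gamma$ given $D$. Then use the conditional law of $(J,\beta)$ given $(\gamma,D)$ in the original model to extend $\gamma$ to $(\gamma,J,\beta)$, and likewise $\tilde\gamma$ to $(\tilde\gamma,\tilde J,\tilde\beta)$.

Each triple, jointly with $D$, is within $o(1)$ of the original model in total variation. So with probability at least $1-2\alpha-o(1)$, the single graph $\delta(D)$ satisfies the inclusions in (1) for both parameters, and (14) holds for both.

Put $H=\Xi^TOO^T\Xi\sim\mathcal W(d,\nu+2)$. Given $D$, the difference $\gamma-\tilde\gamma$ is centred Gaussian with covariance $2(H+L^{-2}I)^{-1}$. Since $E\operatorname{tr}H^{-1}=d/\nu\le L$, we have $H\succeq L^{-2}I$ with probability $1-o(1)$. On this event the covariance dominates $H^{-1}$.

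Put $\alpha'=(1-2\alpha)/2$. By (a) and Markov's inequality,
$$
P\Big(|\gamma-\tilde\gamma|^2\ge\frac{\alpha'd}{6\nu}\Big)\ge P\Big(\frac{\chi^2_d}{\chi^2_{\nu+2}}\ge\frac{\alpha'd}{6\nu}\Big)-o(1)\ge1-\alpha'-o(1). \tag{15}
$$
All these events occur together with probability at least $\alpha'-o(1)>0$. Fix such an outcome.

By the choice of the net, some $u\in\mathcal U$ satisfies $s:=u^T(\gamma-\tilde\gamma)\ge|\gamma-\tilde\gamma|/2$. Thus $c\sqrt\lambda\le s\le2L^2$. By (14), at the indices $j=j(u,b)$ of the first parameter, the second parameter has
$$
\tilde\theta_j=b+s+O(L^3/t).
$$
The pairs (13) are non-edges for the first parameter, so $\delta$ does not select them. Their partial correlations $\tilde\rho_1,\tilde\rho_2$ under the second parameter are therefore at most $\rho$ in absolute value. By (12),
$$
\frac{\tilde\rho_1^2}{1-\tilde\rho_1^2}=\frac{t^2\tilde\theta_{j(u,0)}^2}{1+t^2}=(1+o(1))s^2 .
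$$
If $s\ge1$, then with $i=j(u,1)$ and $j=j(u,-1)$,
$$
\frac{\tilde\rho_2^2}{1-\tilde\rho_2^2}
=\frac{(1+\tilde\theta_i\tilde\theta_j)^2}{(\tilde\theta_i-\tilde\theta_j)^2+t^{-2}(2+\tilde\theta_i^2+\tilde\theta_j^2)+t^{-4}}
=(1+o(1))\frac{s^4}{4}.
$$
The ratio $\rho/(1-\rho)$ dominates both $\rho/\sqrt{1-\rho^2}$ and $\rho^2/(1-\rho^2)$. Hence
$$
\frac{\rho}{1-\rho}\ge\max\{s/2,\ s^4/5\}\ge c(\lambda^{1/2}+\lambda^2).
$$

### Case 2: $\nu\ge1$, and either $\nu>N^{0.1}$ or $N<N_0$

Put $k=\min\{N,\nu+1\}$. In this case $\lambda\le C$ and $\log k\ge cL$. Let the last $N-k$ variables form a standard Gaussian vector $X''$. Let the first $k$ variables be
$$
X'=\mu'+\Theta X''+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\Sigma).
$$
The leading $k\times k$ block of $K$ is then $\Sigma^{-1}$. Give the entries of $\mu'$ and $\Theta$ independent $\mathcal N(0,R^2)$ priors.

Given the observations of $X''$, the least squares coefficients are independent of the residuals. As $R\to\infty$, the distance between the laws of these coefficients for any two values of $\Sigma$ tends to zero. The residuals amount to $m=\nu+k-1\le2\nu$ independent $\mathcal N(0,\Sigma)$ vectors.

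Fix $\rho'\in(\rho,1)$. Compare $\Sigma=I$ with the mixture in which one of $\lfloor k/2\rfloor$ disjoint pairs, chosen uniformly, has correlation $\rho'$. By (1), $\delta$ distinguishes the two situations with both error probabilities at most $\alpha$. So the two laws of the residuals are at distance at least $1-2\alpha$.

The likelihood ratios of different pairs are independent, with second moment $(1-\rho'^2)^{-m}$. Consequently
$$
4(1-2\alpha)^2\le\frac{(1-\rho'^2)^{-m}-1}{\lfloor k/2\rfloor}.
$$
Letting $\rho'\downarrow\rho$ gives $\rho^2/(1-\rho^2)\ge-\log(1-\rho^2)\ge c\lambda$, as required.

### Case 3: $n\le N$

A procedure may ignore observations, so it suffices to take $n=N$. The reduction of Case 2 with $k=2$ leaves one bivariate observation. Compare correlation $0$ with correlation $\pm\rho'$, the two signs being equally likely. In both situations let the logarithms of the two standard deviations be independent and uniform on $[-R',R']$.

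In both situations the signs of the two coordinates are uniform and independent of their absolute values. The law of the logarithms of the absolute values is within $o(1)$ of the uniform law on $[-R',R']^2$ as $R'\to\infty$. So the distance between the two situations tends to zero, which contradicts $\alpha<1/2$. ∎

## 6 Multiple testing procedures with optimal individual tests

We now show that (10) cannot be improved, even by a critical value that depends on the whole sample.

**Theorem 3.** For all $n>N\ge2$,
$$
\frac{\rho_{\rm ord}}{1-\rho_{\rm ord}}\asymp\left(\frac{\log N}{n-N}\right)^{1/2}+\left(\frac{\log N}{n-N}\right)^{4}.
$$
Hence the smallest $n$ for which an ordered procedure resolves $\rho$ satisfies
$$
n-N\asymp1+\rho^{-2}(1-\rho)^{1/4}\log N.
$$

**Proof.** The upper bound is (6) and (10). For bounded $\lambda$ the lower bound follows from Theorem 2. Let $\lambda$ exceed a large constant, and put $d=\lfloor L/20\rfloor$. Then $N$, $d$ and $d/\nu$ are all large. We construct a model in which, with probability above $1/2$, a non-edge outranks a strong edge.

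*Step 1: a badly distorted plane.* Let $Z\sim\mathcal W(d,\nu)$ and $Q(x)=x^TZ^{-1}x$. For suitable absolute constants, with probability at least $3/4$,
$$
\|Z\|\le9d,\qquad\det Z\ge(e^{-4}d)^d,\qquad c_1d/\nu^2\le\|Z^{-1}\|\le C_1d/\nu^2. \tag{16}
$$
The two upper bounds follow from (d) and (e). The determinant bound follows from (b) and Chebyshev's inequality, since $\log\chi^2_k$ has mean at least $\log k-2$ and variance less than 5. For the remaining bound, $\|Z^{-1}\|$ is at least the squared length of the first row of $T^{-1}$. By (a) and (b), this is distributed as $(1+\chi^2_{d-1}/\chi^2_{\nu+1})/\chi^2_\nu$, and Markov's inequality applies to the two denominators.

Fix a maximal $1/50$-separated subset $\mathcal V$ of the unit ball of $\mathbb R^d$. Then $50^d\le|\mathcal V|\le101^d$. Let $\mathcal P$ be the family of planes of the form $\operatorname{span}(u-u',u'')$ with $u,u',u''\in\mathcal V$. This family is deterministic and has at most $101^{3d}\le N^{0.7}$ members.

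Assume (16). Then $\det(I+dZ^{-1})\le(10e^4)^d<24^{2d}$. So the ellipsoid $\{x:|x|^2+dQ(x)\le1\}$ has at least $24^{-d}$ times the volume of the unit ball. Its translates by the points of $\mathcal V$ lie in the ball of radius 2. Since $50/24>2$, two of them intersect. Their centres $u\ne u'$ satisfy
$$
Q(u-u')\le4/d\le10^4|u-u'|^2/d.
$$
The point $u''\in\mathcal V$ nearest to a top unit eigenvector of $Z^{-1}$ satisfies $Q(u'')\ge\|Z^{-1}\|\,|u''|^2/2$.

It follows that on some plane of $\mathcal P$ the ratio of the two eigenvalues of $Q$ equals $a^2$, where
$$
a_0\le a\le C_2a_0,\qquad a_0=c_2d/\nu.
$$
Here the upper bound comes from $a^2\le\|Z\|\|Z^{-1}\|$.

*Step 2: an inversion of the order.* Choose an even integer $m$ such that $\epsilon=\pi/m$ lies in $(12/a_0^2,\,24/a_0^2]$. In every plane of $\mathcal P$ take $m$ equally spaced lines through the origin, and one unit vector on each. This gives at most $CL^2N^{0.7}\le N$ vectors. Repeat some of them to obtain $y_1,\dots,y_N$.

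Consider the plane found in Step 1, and measure angles from the eigenvector with the smaller eigenvalue. Passing from the Euclidean inner product to that of $Q$ multiplies the tangent of each such angle by $a$. Since $a_0$ is large, $a\tan\epsilon\le1$ and $\epsilon\le\pi/8$.

Two neighbouring lines enclose the direction $0$, and one of them is at angle at least $\epsilon/2$ from it. Their $Q$-angle is at most $\pi/2$ and at least $\arctan(a\epsilon/2)\ge a\epsilon/4$.

There are also two orthogonal lines at angles $\varphi$ and $\varphi+\pi/2$, with $|\varphi-\pi/4|\le\epsilon$. Their $Q$-angle is at most
$$
(\tan\varphi+\cot\varphi)/a\le3/a<a\epsilon/4 .
$$
So, with probability at least $3/4$, some orthogonal pair has a strictly larger absolute $Q$-cosine than some pair of neighbours.

*Step 3: the model.* Take $K=(y_i^Ty_j)+\tau I$ with $\tau>0$. Orthogonal pairs are non-edges, and neighbours have $|\rho^{ij}|=\cos\epsilon/(1+\tau)$. The matrix $W^{-1}$ is distributed as $K^{1/2}Z_N^{-1}K^{1/2}$ with $Z_N\sim\mathcal W(N,\nu)$. By (a), as $\tau\downarrow0$ it converges in law to $(y_i^TZ^{-1}y_j)$.

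The event in Step 2 is open. Hence, for small $\tau$, with probability above $1/2$ some non-edge has a larger $|r^{ij}|$ than some pair of neighbours. On this event an ordered procedure either selects the non-edge or misses the neighbours. Therefore $\rho_{\rm ord}\ge\cos\epsilon$, and
$$
\frac{\rho_{\rm ord}}{1-\rho_{\rm ord}}\ge c\,\epsilon^{-2}\ge c'\lambda^4 .\qquad∎
$$

The Bonferroni procedure loses much more. Fix $\nu$ and let $N\to\infty$. The null density of $r^{ij}$ is proportional to $(1-x^2)^{(\nu-2)/2}$, so the Bonferroni critical value $c_B$ satisfies $1-c_B=O(N^{-4/\nu})$. By (5), an edge with $z(|\rho^{ij}|)<z(c_B)-2$ is missed with probability above $1/2$. So this procedure resolves only values with $1-\rho=O(N^{-4/\nu})$.

Theorems 1–3 also determine the best width of simultaneous confidence intervals of the kind used in [4].

**Corollary 1.** Let $1\le n-N\le\log N$. The infimum of the half-widths $\zeta$ for which some estimators satisfy (2) is $\frac12\log\lambda+O(1)$, and the estimators $r_w^{ij}$ attain this value up to the $O(1)$ term. For the sample partial correlations the infimum is $\log\lambda+O(1)$.

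**Proof.** Both upper bounds were proved in Section 4. The lower bounds follow from (3) and Theorems 2 and 3. ∎

The same arguments apply to the condition number loss $\kappa$, which was studied for spiked models in [11]. For the sample precision matrix this loss has order $(n/\nu)^2$.

**Corollary 2.** For $n>N\ge2$, consider the numbers $x$ such that some estimator satisfies $P(\kappa(K,\hat K)\le x)\ge1-\alpha$ for all $\mu,\Lambda$. Their infimum has order $n/(n-N)$.

**Proof.** The upper bound is (8) with $d=N$.

For the lower bound, observe only $(\xi,Y)$, where $Y=\gamma^T\xi+\varepsilon$ and $\xi\in\mathbb R^{N-1}$. Give $\gamma$ a centred isotropic Gaussian prior of sufficiently large variance. As in (15), two posterior draws satisfy $|\gamma-\tilde\gamma|^2\ge cN/\nu$ with probability above $2\alpha$.

The ratio of the forms $|\xi|^2+(Y-\gamma^T\xi)^2$ and $|\xi|^2+(Y-\tilde\gamma^T\xi)^2$ takes both values $(1+|\gamma-\tilde\gamma|^2)^{\pm1}$. So with positive probability
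$$
(1+cN/\nu)^2\le\kappa(K,\tilde K)\le\kappa(K,\hat K)\,\kappa(\tilde K,\hat K)\le x^2 .\qquad∎
$$

## 7 Concluding remarks

Whether optimal individual tests give a rate optimal multiple testing procedure depends on the ratio of $n-N$ to $\log N$. If the ratio stays away from zero, a common threshold for the sample partial correlations is rate optimal. If it tends to zero, no ordered procedure is rate optimal, while the weighted procedure is.

The results determine orders and not sharp constants. The threshold (7) is valid for every $n>N$, but it is very conservative, and practical use at moderate $N$ would need a tighter calibration. The lower bounds use the requirement that errors be controlled for all covariance matrices, including those with weak edges. We do not claim them for the smaller class in which every edge is known to be strong.
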